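\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\INFD}{\mathrm{INFD}}
\newcommand{\Smax}{\mathrm{S}_{\mathit{MAX}}}
\newcommand{\Savg}{\mathrm{S}_{\mathit{AVG}}}
\newcommand{\AGG}[1]{\mathrm{AGG}_{\mathit{#1}}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Tight Limits on the Robustness of\\ Optimized Aggregation of Feature Attributions}
\author{Claude}
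\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Combining feature attribution methods with weights optimized for each prediction is meant to give explanations that are both more faithful and more robust. Existing robustness guarantees, however, keep the weights fixed while the input is perturbed. We determine what can be guaranteed when they are recomputed. Consider $k$ attribution methods in dimension $d$, each $1$-Lipschitz, and a rule that weights their outputs using $m$ model queries, with infidelity within $\epsilon$ of the best convex combination. We prove that the smallest Max-Sensitivity such a rule can guarantee at radius $\delta$ is, up to absolute constants,
\[
\min\Big\{1,\ \sqrt t,\ t\sqrt{\log(k)/\epsilon}\Big\},\qquad t=\delta\sqrt{1+d/m}.
\]
For Average-Sensitivity the same formula holds with $t=\delta$. One convex program attains both bounds. Faithfulness thus needs a number of queries independent of $d$, whereas faithfulness together with worst-case robustness needs a number linear in $d$. When $m\le\epsilon d$, the lower bound holds for arbitrary combination rules, convex or not. It rests on an isoperimetric inequality for adaptive query algorithms.
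\end{abstract}

\section{Introduction}
Feature attribution methods disagree with each other \citep{krishna}, can be manipulated by small input changes \citep{ghorbani,dombrowski}, and none of them is the most faithful in all situations \citep{han}. Aggregation is a natural response. A mixture with fixed weights is never more sensitive than its most sensitive component \citep{bhatt}, but it cannot follow the best method from one input to the next.

\citet{decker} therefore fit convex weights separately for every prediction, using a small number of metric evaluations. They prove that the fitted weights are nearly optimal, and they observe that these weights vary widely between inputs. Their sensitivity objective applies the same weight vector at an input $x$ and at its perturbation $x'$. A user who submits $x'$, on the other hand, receives an explanation with weights fitted at $x'$. This leaves the central question open: \emph{can the explanation that users actually receive be as faithful as the best combination and as robust as its components?}

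We show that it cannot, and we determine the unavoidable loss. The loss has two sources. Following the best combination amplifies sensitivity by $\sqrt{\log(k)/\epsilon}$ even if the model is completely known. Finding that combination from $m$ queries costs a further factor $\sqrt{1+d/m}$ against worst-case perturbations. The second factor is large in the regime that makes aggregation attractive. For example, \citet{decker} use $50$ metric evaluations on ImageNet images.

Our contributions are as follows:
\begin{itemize}[leftmargin=12pt]
\item We determine the optimal Max-Sensitivity and Average-Sensitivity of faithful aggregation up to absolute constants, jointly in $\delta$, $\epsilon$, $k$, $m$ and $d$ (Theorem~\ref{thm:main}).
\item We give a rule that attains both optima and has a computable robustness certificate valid at all inputs at once (Theorem~\ref{thm:upper}).
\item We show that with few queries, neither adaptive querying, access to derivatives, voting, nor any other nonlinear combination removes the dependence on the dimension. Two linear attribution methods already force a change of constant size within distance $\sqrt{m/d}$ (Corollary~\ref{cor:fragile}).
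\item We prove the isoperimetric inequality for query algorithms on which this lower bound rests (Theorem~\ref{thm:iso}).
\end{itemize}

\section{Problem Setup}
Throughout, $\|\cdot\|$ is the Euclidean norm and logarithms are natural. An \emph{instance} consists of a $1$-Lipschitz model $f:\R^d\to[0,1]$ and $1$-Lipschitz attribution methods $\phi^1,\dots,\phi^k$ from $\R^d$ to its unit ball. We write $\Phi(x)\in\R^{d\times k}$ for the matrix with columns $\phi^i(x)$, and $\Omega$ for the probability simplex in $\R^k$.

\begin{definition}
An \emph{$m$-query aggregator} receives an input $x$, the methods $\Phi$ and a random seed. It makes at most $m$ adaptive queries to $f$ and returns an explanation $\psi(x)\in\R^d$. A query may be placed at any point, and it returns the value and all existing derivatives of $f$ there. The aggregator is \emph{convex} if always $\psi(x)=\Phi(x)\omega$ for some $\omega\in\Omega$. It is \emph{pointwise} if it uses $\Phi$ only through the matrix $\Phi(x)$.
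\end{definition}

Aggregators are assumed to be Borel measurable, and their computation is unrestricted. One that is not pointwise knows the $k$ methods everywhere at no cost. Each value of the seed defines an explanation method $x\mapsto\psi(x)$. The seed can be used in any way, for example to draw different samples at different inputs. We ask how robust this method can be if it has to be faithful.

\section{Background and Related Work}
\subsection{Measuring the quality of an aggregator}
\paragraph{Faithfulness}
We use the Infidelity of \citet{yeh} with a perturbation $I$ that is uniform on $\{\pm1\}^d$:
\[
\INFD_x(v)=\E_I\big[\big(I^Tv-(f(x)-f(x-I))\big)^2\big].
\]
Since $I$ has mean zero and identity covariance,
\begin{equation}\label{eq:infd}
\INFD_x(v)=\|v-g(x)\|^2+\text{const},\qquad g(x)=\E_I\big[I\,\big(\tfrac12-f(x-I)\big)\big],
\end{equation}
where the constant does not depend on $v$. So $g(x)$ is the optimal explanation. An aggregator is \emph{$\epsilon$-faithful} if, for all instances and all $x$,
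\[
\E_{\text{seed}}\,\INFD_x(\psi(x))\le\min_{\omega\in\Omega}\INFD_x(\Phi(x)\omega)+\epsilon .
\]
It is \emph{weakly $\epsilon$-faithful} if this holds with the minimum taken over the $k$ individual methods only.

\paragraph{Robustness}
We apply Max-Sensitivity \citep{yeh} and Average-Sensitivity \citep{bhatt} to the method $\psi$ itself:
\begin{align*}
\Smax(\delta)&=\sup_{f,\Phi,x}\ \E_{\text{seed}}\sup_{\|x'-x\|\le\delta}\|\psi(x')-\psi(x)\|,\\
\Savg(\delta)&=\sup_{f,\Phi,x,\nu}\ \E_{\text{seed}}\,\E_{v\sim\nu}\|\psi(x+v)-\psi(x)\|.
\end{align*}
Here $\nu$ ranges over the distributions on the ball of radius $\delta$. The perturbation may depend on the seed in $\Smax$ but not in $\Savg$, and $\Savg\le\Smax$. For every fixed mixture, both quantities are at most $\delta$.

\subsection{Aggregation and its limits}
\citet{rieger} average attribution methods, and \citet{bhatt} bound the sensitivity of mixtures with fixed weights. The closest work is that of \citet{decker}. Their rule $\AGG{faith}$ minimizes an empirical Infidelity over $\Omega$, and $\AGG{opt}$ adds the squared Average-Sensitivity of the fixed mixture to this objective. The statistical rates for convex aggregation are classical \citep{tsybakov}, and so is entropy penalization \citep{koltchinskii}. These results do not concern the dependence of the fitted combination on $x$.

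Impossibility results for attributions address recourse \citep{fokkema}, inference about model behavior \citep{bilodeau}, and rankings under collinearity \citep{caraker}. \citet{karakaya} bound the number of queries needed to recover a whole explanation. Such a recovery argument does not apply here. For $k=2$ only one number has to be estimated, and $O(1/\epsilon)$ queries suffice for that. The dimension enters only through robustness.

\subsection{Stable selection and query lower bounds}
Projection onto a moving convex set is $\frac12$-H\"older in the set \citep{moreau}, and strongly convex penalties stabilize minimizers \citep{bousquet}. Our upper bound uses both ideas. \citet{epasto} show that a soft-max with error $\epsilon$ has optimal $\ell_\infty$-to-$\ell_1$ Lipschitz constant of order $\log(k)/\epsilon$. Their scores are known exactly and they measure the change of the weights. We measure the change of the explanation, compete with the whole convex hull, and account for queries.

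Dimension-dependent obstacles to stability are known for local Lipschitz filters \citep{awasthi}, black-box smoothing \citep{kornowski}, interpolation with few parameters \citep{bubeck}, and estimators under changes of their sample \citep{iverson}. Our lower bound borrows two other ideas. Lemma~\ref{lem:first} is a variant, with a direct proof, of the bound of \citet[Lemma 2.12]{lovett} on the useful rules of a randomly restricted decision list. Turning accuracy into correlation by differentiating in a hidden parameter is familiar from fingerprinting arguments \citep{dwork}.

\section{Optimizing Robustness under Faithful Aggregation}
\paragraph{A stable aggregation rule}
The rule $\AGG{stable}$ uses as its seed independent perturbations $I_1,\dots,I_m$, which are shared by all inputs. With $\tau=\epsilon/(2\log k)$, it computes
\begin{align*}
\hat g(x)&=\frac1m\sum_{j=1}^m I_j\big(\tfrac12-f(x-I_j)\big),\\
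\omega(x)&=\arg\min_{\omega\in\Omega}\ \|\Phi(x)\omega-\hat g(x)\|^2+\tau\sum_{i=1}^k\omega_i\log\omega_i,
\end{align*}
and returns $\psi(x)=\Phi(x)\omega(x)$. It is convex and pointwise. Let $M$ be the matrix with rows $I_j^T$, and set
\[
m_0=\min\big\{k/\epsilon,\ 128\log(2k)/\epsilon^2\big\}.
\]

\begin{theorem}\label{thm:upper}
Let $k\ge2$, $0<\epsilon\le1$ and $m\ge m_0$. Then $\AGG{stable}$ is $\epsilon$-faithful. For every seed and all $x,x'$ with $\|x'-x\|\le\delta$,
\begin{equation}\label{eq:cert}
\|\psi(x')-\psi(x)\|\le\|(\Phi(x')-\Phi(x))\,\omega(x)\|+\min\Big\{\sqrt{2\zeta},\ \zeta\sqrt{\log(k)/\epsilon}\Big\},
\end{equation}
where $\zeta=2\delta(1+K)$ and $K=\|M\|_{\mathrm{op}}/\sqrt m$. Moreover, $\E K^2\le26(1+d/m)$. For a fixed pair $x,x'$, the bound also holds with $K$ replaced by a random variable whose second moment is at most $6$.
\end{theorem}

The first term in \eqref{eq:cert} is the sensitivity with fixed weights, which earlier work controls. The second term is the cost of recomputing the weights. All proofs are given in Appendix~\ref{app:A}.

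\paragraph{The optimal trade-off}
Our main result shows that this cost cannot be reduced by more than a constant factor. Define
\[
\Gamma_k(t)=\min\Big\{1,\ \sqrt t,\ t\sqrt{\log(k)/\epsilon}\Big\}.
\]

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ with the following property. Let $0<\epsilon\le10^{-4}$, $2\le k\le2^{d/2}$, $m\ge m_0$ and $\delta>0$, and put $t=\delta\sqrt{1+d/m}$.
\begin{enumerate}[label=(\alph*)]
\item $\AGG{stable}$ is $\epsilon$-faithful and satisfies
\[
\Smax(\delta)\le C\,\Gamma_k(t),\qquad \Savg(\delta)\le C\,\Gamma_k(\delta).
\]
\item Every convex, pointwise, weakly $\epsilon$-faithful $m$-query aggregator satisfies
\[
\Smax(\delta)\ge c\,\Gamma_k(t),\qquad \Savg(\delta)\ge c\,\Gamma_k(\delta).
\]
\item Without the assumption ``pointwise'', the bounds in (b) hold with $\Gamma_2$ in place of $\Gamma_k$.
\item If $m\le\epsilon d$, the bounds on $\Smax$ in (b) and (c) hold without the assumption ``convex''.
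\end{enumerate}
\end{theorem}

The lower bounds require only that the aggregator match the best single method, while the upper bound matches the best combination. The two goals therefore have the same cost in robustness.

\paragraph{Why few queries force fragility}
For $\AGG{stable}$, the factor $\sqrt{d/m}$ has a simple origin. The estimate $\hat g$ can have norm of this order, and an adversary can move the attributions in its direction. A general aggregator could respond by choosing different queries at the perturbed input, so we need an argument that covers every way of choosing them.

Let $\Sp$ be the unit sphere of an $(N+1)$-dimensional Euclidean space with $N\ge1$. Let $V$ be a finite set and $\mu:\Sp\to[-\frac12,\frac12]^V$ a Borel map. For an angle $\alpha$, let $\Pp_\alpha$ describe the following experiment. Draw a uniformly random orthonormal pair $(\theta,h)$ and put $u=\theta\sin\alpha+h\cos\alpha$. Then draw $y\in\{\pm1\}^V$ with independent coordinates and mean $\mu(u)$. An algorithm sees $\theta$, queries $y$, and tries to detect whether $\theta$ is aligned with the hidden direction $u$.

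\begin{theorem}\label{thm:iso}
Let $a:\Sp\times\{\pm1\}^V\to[-1,1]$ be Borel. Suppose that for every $\theta$, the function $a(\theta,\cdot)$ is computed by a decision tree of depth at most $m$, where $m\ge1$. For $\rho>0$ put
\[
\osc(\theta,y)=\sup\big\{|a(\theta',y)-a(\theta,y)|:\ \theta'\in\Sp,\ \|\theta'-\theta\|\le\rho\big\}.
\]
Then, for every $\alpha_0>0$,
\[
\E_{\alpha_0}a-\E_{-\alpha_0}a\ \le\ \E_{-\alpha_0}\osc+\frac1\rho\sqrt{\frac{12m}{N}}\int_{-\alpha_0}^{\alpha_0}\E_\alpha\osc\;d\alpha .
\]
\end{theorem}

The trees may depend on $\theta$ in a completely discontinuous way. To see why the theorem holds, consider the point nearest to $\theta$ at which the algorithm gives a different answer. Locating it may involve all of $y$. Nevertheless, the direction towards it reveals only $O(m)$ bits about $h$, because the point is singled out by the first satisfied member of a list of short certificates. This direction therefore has correlation $O(\sqrt{m/N})$ with $h$. In other words, the decision boundary runs almost parallel to the one direction in which the correct answer changes. An accurate algorithm then needs a very large boundary, and many inputs must lie close to it.

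\section{Implications for Aggregation Strategies}
\subsection{The number of queries needed for robustness}
Call $\sup_{\delta>0}\mathrm S(\delta)/\delta$ the \emph{amplification} of a sensitivity measure $\mathrm S$. Table~\ref{tab} lists the values that follow from Theorem~\ref{thm:main}. In particular, amplification at most $L$ of Max-Sensitivity requires $m\ge c^2d\log(k)/(\epsilon L^2)$. For fixed $\epsilon$ and $L$ this is linear in $d$. At that budget $g(x)$ can be estimated directly, since $\E\|\hat g-g\|^2\le d/(4m)$. Worst-case robustness thus removes the saving in the dimension that aggregation offers over computing the optimal explanation from scratch.

\begin{table}[h]
\centering
\caption{Amplification for convex pointwise aggregation. The second row gives the optimal orders.}\label{tab}
\smallskip
\begin{tabular}{lcc}
\toprule
Weights & Average-Sensitivity & Max-Sensitivity\\
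\midrule
fixed & $1$ & $1$\\
$\epsilon$-faithful, $m$ queries & $\sqrt{\log(k)/\epsilon}$ & $\sqrt{(1+d/m)\log(k)/\epsilon}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Sensitivity penalties and nonlinear ensembles}
Adding the sensitivity of the fixed mixture to the objective does not avoid the lower bound. The squared Average-Sensitivity of a fixed mixture at radius $\delta$ lies in $[0,\delta^2]$. A rule that minimizes its sum with Infidelity up to expected error $\epsilon$, which is the stated goal of $\AGG{opt}$, is therefore $(\epsilon+\delta^2)$-faithful. Theorem~\ref{thm:main}(c) applies to it whenever $\epsilon+\delta^2\le10^{-4}$.

\citet{decker} suggest voting and other ensemble methods as a next step. Part (d) covers all of these.

\begin{corollary}\label{cor:fragile}
Let $k=2$, $\epsilon\le10^{-4}$ and $2/\epsilon\le m\le\epsilon d$. Every weakly $\epsilon$-faithful $m$-query aggregator has $\Smax(\sqrt{m/d})\ge c$.
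\end{corollary}

This is the case $t\ge1$ of the theorem. Its proof uses only instances in which the model is smooth and, on the inputs involved, the two methods are $\phi^\pm(x)=\pm x$ and the optimal explanation $g$ is constant. The fragility is therefore created by the act of choosing between two stable explanations with few queries.

\section{Discussion and Conclusion}
We have determined how much robustness is lost when feature attributions are combined faithfully. Entropy regularization with shared samples is optimal. Its loss is independent of the dimension for perturbations that do not depend on the seed, and it grows as $\sqrt{d/m}$ otherwise. A test with a few random perturbations can consequently miss the larger effect.

The results have several limits. They are minimax statements with unoptimized constants, and we make no empirical claim about trained networks. The hard models have a large nonlinear component. The lower bound shows that bad perturbations exist, not that they are easy to find. We treat Euclidean sensitivity, attributions in the unit ball, and Infidelity with sign perturbations. This rules out a better guarantee for Infidelity metrics in general, but it does not settle each individual variant, such as the blurring masks of \citet{decker}. Finally, a gap of $\sqrt{\log k}$ remains for aggregators that are not pointwise, and the optimal trade-off for nonconvex rules with $m>\epsilon d$ is open.

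\section*{Impact Statement}
Explanations are used to audit automated decisions, so their guarantees should cover the procedure that is actually run. This work gives such a guarantee and identifies one that cannot be had with few queries. It does not provide an attack on any deployed system.

\appendix
\section{Theoretical Proofs}\label{app:A}

\subsection{Guarantees for the stable rule}
Write $\|v\|_M=\|Mv\|/\sqrt m$. We use that $\E\exp(\lambda\ip vI)\le\exp(\lambda^2\|v\|^2/2)$ for all $\lambda$ and $v$.

\begin{lemma}\label{lem:emp}
For fixed vectors $v_1,\dots,v_L$ of norm at most $1$, we have $\E\max_i\|v_i\|_M^2\le4\log(L)/m+2\log2$. Moreover, $\E K^2\le26(1+d/m)$.
\end{lemma}
\begin{proof}
Let $G$ be an independent standard Gaussian and $\|v\|\le1$. Then
\[
\E\exp(\ip vI^2/4)=\E\exp(G\ip vI/\sqrt2)\le\E\exp(G^2/4)=\sqrt2 .
\]
Hence $\E\exp(\frac m4\max_i\|v_i\|_M^2)\le L2^{m/2}$, and Jensen's inequality gives the first claim. The unit sphere has a $\frac12$-net of size at most $5^d$, and $K$ is at most twice the maximum of $\|\cdot\|_M$ on this net. So $\E K^2\le16\log(5)\,d/m+8\log2$.
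\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Faithfulness.} Fix $x$ and let $\psi^*=\Phi\omega^*$ be the best convex combination. The objective of $\AGG{stable}$ is $\|\Phi\omega\|^2$ plus a convex function. Its value at $\omega^*$ therefore exceeds its minimum by at least $\|\psi-\psi^*\|^2$. Since $\sum_i\omega_i\log\omega_i\in[-\log k,0]$,
\[
\|\psi-\hat g\|^2+\|\psi-\psi^*\|^2\le\|\psi^*-\hat g\|^2+\epsilon/2 .
\]
By \eqref{eq:infd}, the excess Infidelity is at most $\epsilon/2+Z$, where
\[
Z=2\ip{\hat g-g}{\psi-\psi^*}-\|\psi-\psi^*\|^2 .
\]
Let $P$ be the orthogonal projection onto the span of the $\phi^i(x)$. Then $Z\le\|P(\hat g-g)\|^2$. As $\hat g$ is unbiased and $|\frac12-f|\le\frac12$, this gives $\E Z\le\E\|PI\|^2/(4m)\le k/(4m)$.

We also have $Z\le4\max_i|\ip{\hat g-g}{\phi^i}|$. Symmetrization with independent signs $\varsigma_j$ costs a factor $2$, and the contraction principle removes the coefficients $\frac12-f(x-I_j)$ with a factor $\frac12$ \citep[Chapter 6]{vershynin}. Thus
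\[
\E Z\le\frac4m\,\E\max_i\Big|\sum_j\varsigma_j\ip{I_j}{\phi^i}\Big|\le4\sqrt{2\log(2k)/m}.
\]
For $m\ge m_0$, one of the two bounds gives $\E Z\le\epsilon/2$.

\emph{Robustness.} Primes denote quantities at $x'$. Put $\Delta=\omega'-\omega$ and
\[
z=\Phi^T(\Phi\omega-\hat g)-\Phi'^T(\Phi'\omega-\hat g').
\]
The entropy term places both minimizers in the relative interior of $\Omega$. Each objective therefore has derivative zero in the direction $\Delta$ at its minimizer. Subtracting these two equations gives
\[
2\|\Phi'\Delta\|^2+\tau\sum_i\Delta_i\log(\omega_i'/\omega_i)=2\ip z\Delta .
\]
The sum equals $\mathrm{KL}(\omega'\|\omega)+\mathrm{KL}(\omega\|\omega')$, which is at least $\|\Delta\|_1^2$ by Pinsker's inequality. As $\|\Delta\|_1\le2$,
\[
2\|\Phi'\Delta\|^2\le2\|z\|_\infty\|\Delta\|_1-\tau\|\Delta\|_1^2\le\min\big\{4\|z\|_\infty,\ \|z\|_\infty^2/\tau\big\}.
\]
Since $\psi'-\psi=(\Phi'-\Phi)\omega+\Phi'\Delta$, it remains to show $\|z\|_\infty\le\zeta$. Write
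\[
z_i=\big(\ip{\phi^i}{\Phi\omega}-\ip{\phi'^i}{\Phi'\omega}\big)+\ip{\phi'^i-\phi^i}{\hat g'}+\ip{\phi^i}{\hat g'-\hat g}.
\]
The first term is at most $2\delta$ in absolute value. By Cauchy--Schwarz over the $m$ samples, the second is at most $\frac12\|\phi'^i-\phi^i\|_M$ and the third is at most $\delta\|\phi^i\|_M$. Hence $\|z\|_\infty\le2\delta(1+K')$, where $K'$ is the maximum of $\|\cdot\|_M$ over the $2k$ vectors $\phi^i$ and $(\phi'^i-\phi^i)/\delta$. These vectors have norm at most $1$, so $K'\le K$. For a fixed pair $x,x'$ they do not depend on the seed. Lemma~\ref{lem:emp} and $m\ge m_0\ge\log(2k)$ then give $\E K'^2\le6$.
\end{proof}

\subsection{The isoperimetric inequality}
A \emph{certificate of width $w$} prescribes the values of at most $w$ coordinates of $y\in\{\pm1\}^V$. We write $y\models B$ if $y$ agrees with the certificate $B$.

\begin{lemma}\label{lem:first}
Let $h$ be uniform on the unit sphere of $\R^N$. Given $h$, let $y\in\{\pm1\}^V$ have independent coordinates with means in $[-\frac12,\frac12]$. Fix certificates $B_1,\dots,B_L$ of width $w\ge1$ and vectors $v_1,\dots,v_L\in\R^N$ of norm at most $1$. Let $J$ be the first index with $y\models B_J$, and $J=\infty$ if there is none. If $p=\Pp(J<\infty)>0$, then
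\[
\E\big[\ip{v_J}h^2\mid J<\infty\big]\le6w/N .
\]
\end{lemma}
\begin{proof}
Generate $y$ given $h$ as follows. Mark each coordinate independently with probability $\frac12$. A marked coordinate receives a uniform sign. An unmarked coordinate receives a sign with twice the required mean.

Let $J'$ be the first index whose certificate is satisfied and involves only marked coordinates. The marks and the marked values are independent of $h$, so $q_j=\Pp(J'=j\mid h)$ does not depend on $h$. Also $J'<\infty$ implies $J<\infty$, so $\sum_{j\le L}q_j\le p$.

Given $h$ and $y$, the marks are independent, and each coordinate is marked with probability at least $\frac{1/4}{3/4}=\frac13$. If $J=j$ and all coordinates of $B_j$ are marked, then $J'=j$. Consequently,
\[
\Pp(J=j\mid h)\le3^wq_j\qquad\text{for all $h$ and all $j\le L$.}
\]
For $\|v\|\le1$, the even moments of $\sqrt N\ip vh$ are at most those of a standard Gaussian. Thus $\E\exp(N\ip vh^2/4)\le\sqrt2$, and
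\[
\E\Big[\one_{J<\infty}\exp\big(N\ip{v_J}h^2/4\big)\Big]\le3^w\sum_{j\le L}q_j\,\E\exp\big(N\ip{v_j}h^2/4\big)\le3^w\sqrt2\,p .
\]
Divide by $p$ and apply Jensen's inequality. The claim follows from $4\log(3^w\sqrt2)\le6w$.
\end{proof}

The bound depends neither on the length $L$ of the list nor on $p$. The first fact lets us handle arbitrary algorithms, and the second lets us handle arbitrarily small radii.

\begin{proof}[Proof of Theorem~\ref{thm:iso}]
\emph{Step 1: smoothing a level set.} Fix $\lambda\in(-1,1)$ and let $A_y=\{\theta:a(\theta,y)>\lambda\}$. For a certificate $B$ of width $m$, let $A_B=\bigcap_{y\models B}A_y$. The path that $y$ follows in the tree of $\theta$ is a certificate of width $m$ that determines $a(\theta,y)$. Hence $A_y=\bigcup_{B:\,y\models B}A_B$. With $\operatorname{dist}(\theta,\emptyset)=\infty$, define
\[
\Psi_B(\theta)=\Big(1-\frac{\operatorname{dist}(\theta,A_B)}\rho\Big)_+,\qquad
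\Psi_y(\theta)=\Big(1-\frac{\operatorname{dist}(\theta,A_y)}\rho\Big)_+=\max_{B:\,y\models B}\Psi_B(\theta).
\]
Let $\mathcal E_\lambda$ be the event that $\theta\notin A_y$ and $\Psi_y(\theta)>0$. Then
\begin{equation}\label{eq:sandwich}
\one_{a>\lambda}\le\Psi_y(\theta)\le\one_{a>\lambda}+\one_{\mathcal E_\lambda}.
\end{equation}
On $\mathcal E_\lambda$ we have $a(\theta,y)\le\lambda<a(\theta,y)+\osc(\theta,y)$. Therefore
\begin{equation}\label{eq:layer}
\int_{-1}^1\one_{\mathcal E_\lambda}\,d\lambda\le\osc(\theta,y).
\end{equation}

\emph{Step 2: the gradient is determined by a first certificate.} The functions $\Psi_B$ and $\Psi_y$ are finitely many and $(1/\rho)$-Lipschitz on $\Sp$. By Rademacher's theorem, all of them are differentiable at almost every $\theta$. Fix such a $\theta$. Their gradients lie in $\theta^\perp$ and have norm at most $1/\rho$.

Outside $\mathcal E_\lambda$, the function $\Psi_y$ takes one of the extreme values $0$ and $1$ at $\theta$, so $\nabla\Psi_y(\theta)=0$. If $y\models B$ and $\Psi_B(\theta)=\Psi_y(\theta)$, then the nonnegative function $\Psi_y-\Psi_B$ vanishes at $\theta$, so $\nabla\Psi_y(\theta)=\nabla\Psi_B(\theta)$.

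List all compatible pairs $(B,B')$ of certificates of width $m$ such that $\Psi_B(\theta)>0$ and such that $a(\theta,y)\le\lambda$ for all $y\models B'$. Order the list by nonincreasing $\Psi_B(\theta)$, and regard each pair as one certificate of width $2m$. This list depends on $\theta$ but not on $h$ or $y$. Some pair is satisfied exactly when $\mathcal E_\lambda$ holds. In that case the first satisfied pair $(B,B')$ has $\Psi_B(\theta)=\Psi_y(\theta)$.

Given $\theta$, the vector $h$ is uniform on the unit sphere of $\theta^\perp$, a space of dimension $N$. Apply Lemma~\ref{lem:first} with the vectors $\rho\nabla\Psi_B(\theta)$, use Cauchy--Schwarz, and average over $\theta$. For every $\alpha$ this gives
\begin{equation}\label{eq:grad}
\big|\E_\alpha\ip{\nabla\Psi_y(\theta)}h\big|\le\frac1\rho\sqrt{\frac{12m}N}\ \Pp_\alpha(\mathcal E_\lambda).
\end{equation}

\emph{Step 3: rotating the input.} Draw a uniformly random orthonormal pair $(u,\bar u)$, and draw $y$ with independent coordinates and mean $\mu(u)$. Put
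\[
\theta_\alpha=u\sin\alpha+\bar u\cos\alpha,\qquad h_\alpha=u\cos\alpha-\bar u\sin\alpha .
\]
Then $(\theta_\alpha,h_\alpha)$ is a uniformly random orthonormal pair and $u=\theta_\alpha\sin\alpha+h_\alpha\cos\alpha$. So $(\theta_\alpha,h_\alpha,y)$ has law $\Pp_\alpha$. In this coupling $y$ does not depend on $\alpha$, and $\frac d{d\alpha}\theta_\alpha=h_\alpha$. The function $F(\alpha)=\E\Psi_y(\theta_\alpha)$ is Lipschitz. For each $\alpha$, the point $\theta_\alpha$ is almost surely a point of differentiability, so dominated convergence gives $F'(\alpha)=\E_\alpha\ip{\nabla\Psi_y(\theta)}h$. By \eqref{eq:sandwich} and \eqref{eq:grad},
\begin{align*}
\Pp_{\alpha_0}(a>\lambda)-\Pp_{-\alpha_0}(a>\lambda)
&\le\Pp_{-\alpha_0}(\mathcal E_\lambda)+F(\alpha_0)-F(-\alpha_0)\\
&\le\Pp_{-\alpha_0}(\mathcal E_\lambda)+\frac1\rho\sqrt{\frac{12m}N}\int_{-\alpha_0}^{\alpha_0}\Pp_\alpha(\mathcal E_\lambda)\,d\alpha .
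\end{align*}
Integrating over $\lambda\in(-1,1)$ and using \eqref{eq:layer} proves the theorem.
\end{proof}

\subsection{Hard instances}
\paragraph{Models}
Let $d\ge2$ and $V=\{\pm1\}^d$. Fix a smooth $2$-Lipschitz function $\chi:\R^d\to[0,1]$ with $\chi(z)=1$ for $\|z\|\le\frac14$ and $\chi(z)=0$ for $\|z\|\ge0.9$. For $y\in\{\pm1\}^V$, define
\[
f_y(z)=\frac12-\frac12\sum_{I\in V}y_I\,\chi(z+I).
\]
Distinct points of $V$ are at distance at least $2$, so the supports of the summands are separated. Hence $f_y$ is smooth, $1$-Lipschitz and $[0,1]$-valued. The answer to a query at $z$, including all derivatives, depends on at most one label $y_I$, and $z$ determines which one. For $\|x\|\le\frac14$ we have $f_y(x-I)=\frac12-\frac12y_I$. On this ball the optimal explanation is therefore the constant
\[
g_y=2^{-d-1}\sum_{I\in V}y_I\,I .
\]

\begin{lemma}\label{lem:target}
Let $d\ge10$ and $\kappa=\frac14\exp(-\frac12)$. Let $u$ be uniform on the unit sphere of $\R^d$. Given $u$, let the labels $y_I$ be independent with means $\frac12\sin\ip uI$. Then $\E\|g_y-\kappa u\|^2\le4/d^2$.
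\end{lemma}
\begin{proof}
The coordinates of $I$ are independent, so $\E_I[I_i\sin\ip uI]=\sin u_i\prod_{l\ne i}\cos u_l$. Thus $\E[g_y\mid u]$ has coordinates $\frac14Q\tan u_i$, where $Q=\prod_l\cos u_l\in(0,1]$. For $|r|\le1$ we have $|\tan r-r|\le|r|^3$ and $|\log\cos r+r^2/2|\le r^4$. The second inequality gives $|Q-\exp(-\frac12)|\le\sum_lu_l^4$. By Cauchy--Schwarz, $\sum_lu_l^4\le(\sum_lu_l^6)^{1/2}$. Therefore
\[
\big\|\E[g_y\mid u]-\kappa u\big\|\le\frac14\Big(\sum_lu_l^6\Big)^{1/2}+\frac14\sum_lu_l^4\le\frac12\Big(\sum_lu_l^6\Big)^{1/2}.
\]
We have $\E\sum_lu_l^6=15/((d+2)(d+4))\le15/d^2$. The total variance of $g_y$ given $u$ is at most $d2^{-d}/4\le1/(4d^2)$. Adding squared bias and variance proves the claim.
\end{proof}

\paragraph{Parameters}
Call $(n,\eta)$ \emph{admissible} if $n\ge1$ is an integer with $2^n\le k$ and $\sigma=\eta\sqrt n$ satisfies
\[
\sqrt{28\epsilon}\le\sigma\le\tfrac1{16}.
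\]
Under the assumptions of Theorem~\ref{thm:main}, this implies $n\le d/2$. Our methods are indexed by $s\in\{\pm1\}^n$, and we repeat some of them if $2^n<k$. We write $\Pi$ for the projection onto the unit ball.

We will use the following averaging step, as in the method of \citet{assouad}. Suppose that vectors $\bar a(s)\in\R^n$ satisfy $\ip{\bar a(s)}s\ge n/2$ for all $s\in\{\pm1\}^n$. Then there are an index $j$ and vertices $s^+,s^-$ that differ only in coordinate $j$, with $s_j^\pm=\pm1$, such that
\begin{equation}\label{eq:edge}
\bar a_j(s^+)-\bar a_j(s^-)\ge1 .
\end{equation}
Indeed, the average of this difference over all edges of the cube is twice the average of $\ip{\bar a(s)}s/n$ over all vertices.

\subsection{The cost of following the best method}
\begin{proposition}\label{prop:avg}
Assume the setting of Theorem~\ref{thm:main} and let $(n,\eta)$ be admissible. Consider a convex, weakly $\epsilon$-faithful aggregator with any number of queries. If it is pointwise or if $n=1$, then
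\[
\Savg(\delta)\ge\tfrac1{34}\min\{\eta,\ \delta/\eta\}.
\]
\end{proposition}
\begin{proof}
Use the model $f_y$ in which $y_I$ is the last coordinate of $I$. Then $g_y=e_d/2$, where $e_1,\dots,e_d$ is the standard basis. Identify $\R^n$ with the span of $e_1,\dots,e_n$ and put $\beta=8\eta^2$. For $x$ on an edge of the cube $[-\beta,\beta]^n$, prescribe the attributions
\[
\phi^s(x)=\eta s+\ip sx\,e_d .
\]
Here $\|x\|\le\beta n=8\sigma^2\le\frac14$ and $\|\phi^s(x)\|\le1$. Consider the edge in direction $j$ through a vertex $b$. On it, the prescribed values are those of the $1$-Lipschitz methods
\[
z\mapsto\Pi\Big(\eta s+\Big(s_jz_j+\sum_{l\ne j}s_lb_l\Big)e_d\Big).
\]
Each edge thus defines an instance. For a pointwise aggregator, the output at a vertex is the same for all edges through it. For $n=1$ there is only one edge.

Since the aggregator is convex, $\psi(x)=\eta a+\ip ax e_d$ for some $a=a(x)\in[-1,1]^n$. By \eqref{eq:infd}, its Infidelity is $\eta^2\|a\|^2+\ip ax^2-\ip ax$ up to a constant. Comparing with $\phi^s$ at $x=\beta s$ gives
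\[
\beta\big(n-\ip{\E a(\beta s)}s\big)\le\epsilon+\sigma^2+\beta^2n^2\le4\sigma^2=\beta n/2 .
\]
By \eqref{eq:edge}, there is an edge, in some direction $j$, along which $\E a_j$ increases by at least $1$. Divide it into $\lceil2\beta/\delta\rceil$ steps of length at most $\delta$. For the endpoints $x,x'$ of one of these steps,
\[
\E\|\psi(x')-\psi(x)\|\ge\eta\,\E|a_j(x')-a_j(x)|\ge\frac\eta{1+16\eta^2/\delta}\ge\frac1{17}\min\{\eta,\delta/\eta\}.
\]
Take $\nu$ uniform on $\{\pm(x'-x)\}$.
\end{proof}

\subsection{The cost of few queries}
\begin{proposition}\label{prop:max}
Assume the setting of Theorem~\ref{thm:main} with $m\le d/2500$, and let $(n,\eta)$ be admissible. Consider a weakly $\epsilon$-faithful $m$-query aggregator such that
\begin{enumerate}[label=(\roman*),nosep]
\item it is pointwise or $n=1$, and
\item it is convex or $m\le\epsilon d$.
\end{enumerate}
Then, with $t_0=\delta\sqrt{d/m}$,
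\[
\Smax(\delta)\ge\tfrac1{160}\min\{\eta,\ t_0/\eta\}.
\]
\end{proposition}
\begin{proof}
Since $\Smax$ is nondecreasing, we may decrease $\delta$ and assume $t_0\le\eta^2$.

\emph{Step 1: a random instance.} Let $(\theta_1,\dots,\theta_n,h)$ be a uniformly random orthonormal frame in $\R^d$, and let $\Theta$ be the matrix with columns $\theta_l$. For $b\in[-1,1]^n$ put
\[
u=\frac\eta\kappa\,\Theta b+\sqrt{1-\eta^2\|b\|^2/\kappa^2}\;h .
\]
This is well defined because $\sigma/\kappa<0.42$, and $u$ is uniform on the sphere. Draw $y$ as in Lemma~\ref{lem:target}. We write $\E^b$ for the expectation over the frame, the labels and the seed.

Use the model $f_y$ and the input $x=\eta\sum_l\theta_l$, which has norm $\sigma$. For $j\le n$, \emph{instance $j$} has the methods
\[
\phi^s(z)=\Pi\Big(\eta\sum_{l\ne j}s_l\theta_l+s_j\Big(z-\eta\sum_{l\ne j}\theta_l\Big)\Big).
\]
They are $1$-Lipschitz and depend on the frame only through $(\theta_l)_{l\ne j}$. For $n=1$ they are $\pm\Pi(z)$. In every instance $\phi^s(x)=\eta\Theta s$. By (i), the output $\psi=\psi(x)$ therefore does not depend on $j$.

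\emph{Step 2: a faithful output must follow $b$.} Fix $s\in\{\pm1\}^n$. Put $D=\psi-\eta\Theta s$ and $\hat D=D/\|D\|$, with $\hat D=0$ if $D=0$. With $\xi=g_y-\kappa u$ and some $\gamma\in[0,\kappa]$,
\[
g_y-\eta\Theta s=\gamma h+\xi+\eta\Theta(b-s).
\]
By \eqref{eq:infd},
\begin{align*}
\INFD_x(\psi)-\INFD_x(\phi^s(x))&=\|D\|^2-2\ip D{g_y-\eta\Theta s}\\
&\ge\tfrac12\|D\|^2-2\ip{\hat D}{g_y-\eta\Theta s}^2\\
&\ge\tfrac12\|D\|^2-6\big(\kappa^2\ip{\hat D}h^2+\|\xi\|^2+\eta^2\|b-s\|^2\big).
\end{align*}
The left side has expectation at most $\epsilon$.

If the aggregator is convex, then $\ip{\hat D}h=0$. Otherwise $m\le\epsilon d$. In that case condition on $\Theta$ and the seed. Then $h$ is uniform on the unit sphere of a space of dimension $d-n$, and $\hat D$ is determined by the leaf that $y$ reaches in a tree of depth at most $m$. Apply Lemma~\ref{lem:first} to the list of leaves and the projections of $\hat D$ onto that space. This gives $\E^b\ip{\hat D}h^2\le6m/(d-n)\le12\epsilon$.

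In both cases $12\kappa^2\,\E^b\ip{\hat D}h^2\le4\epsilon$. Also $12\,\E^b\|\xi\|^2\le48/d^2\le\epsilon$ by Lemma~\ref{lem:target}, since $d\ge2500m\ge2500/\epsilon$. Hence
\begin{equation}\label{eq:acc}
\E^b\|\psi-\eta\Theta s\|^2\le7\epsilon+12\eta^2\|b-s\|^2\le\sigma^2/4+12\eta^2\|b-s\|^2 .
\end{equation}

Let $a_l$ be $\ip\psi{\theta_l}/\eta$ clipped to $[-1,1]$. Then $n-\ip as=\sum_l|a_l-s_l|\le\sqrt n\,\|D\|/\eta$. For $b=s$, inequality \eqref{eq:acc} gives $\ip{\E^sa}s\ge n/2$. By \eqref{eq:edge}, there is an edge $[s^-,s^+]$, in some direction $j$, with
\begin{equation}\label{eq:adv}
\E^{s^+}a_j-\E^{s^-}a_j\ge1 .
\end{equation}
For any $b$ on this edge, apply \eqref{eq:acc} with the nearer endpoint as $s$. Then $\|b-s\|\le1$, and since $\eta\le\sigma$,
\begin{equation}\label{eq:norm}
\E^b\|\psi\|\le\sigma+\sqrt{\sigma^2/4+12\sigma^2}\le5\sigma .
\end{equation}

\emph{Step 3: applying Theorem~\ref{thm:iso}.} We work in instance $j$ and condition on the seed and on $(\theta_l)_{l\ne j}$. This fixes the attribution methods. The pair $(\theta_j,h)$ is a uniformly random orthonormal pair in the orthogonal complement of $(\theta_l)_{l\ne j}$. This space has dimension $N+1$, where $N=d-n\ge d/2$. Let $\Sp$ be its unit sphere, and set
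\[
u_0=\frac\eta\kappa\sum_{l\ne j}s_l^+\theta_l,\qquad r=\sqrt{1-(n-1)\eta^2/\kappa^2},\qquad\alpha_0=\arcsin\frac\eta{\kappa r}.
\]
From $\sigma\le\frac1{16}$ we get $\kappa r\ge0.138$ and $\eta/(\kappa r)\le\frac12$. Therefore $\alpha_0\le\frac\pi3\cdot\frac\eta{\kappa r}\le8\eta$.

Parametrize the edge by $b_j=\kappa r\sin(\alpha)/\eta$ for $|\alpha|\le\alpha_0$. Then
\[
u=u_0+r(\theta_j\sin\alpha+h\cos\alpha).
\]
So $(\theta_j,h,y)$ has the law $\Pp_\alpha$ of Theorem~\ref{thm:iso} for the map $\mu(v)_I=\frac12\sin\ip{u_0+rv}I$, which does not depend on $\alpha$.

For $\theta\in\Sp$ put $x(\theta)=\eta\theta+\eta\sum_{l\ne j}\theta_l$. Let $a(\theta,y)$ be $\ip{\psi(x(\theta))}\theta/\eta$ clipped to $[-1,1]$, where the aggregator is run on $f_y$. Each query reads at most one label, so $a(\theta,\cdot)$ has a decision tree of depth at most $m$. Moreover, $a(\theta_j,y)=a_j$.

Take $\rho=\delta/\eta$. If $\|\theta'-\theta_j\|\le\rho$, then $\|x(\theta')-x\|\le\delta$ and
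\[
\eta\,|a(\theta',y)-a(\theta_j,y)|\le\|\psi(x(\theta'))-\psi(x)\|+\rho\|\psi(x)\| .
\]
By \eqref{eq:norm}, every $b$ on the edge satisfies $\E^b\osc\le(\Smax(\delta)+5\sigma\rho)/\eta$. Now apply Theorem~\ref{thm:iso} conditionally and average over the conditioning. With \eqref{eq:adv} we obtain
\[
1\le\frac{\Smax(\delta)+5\sigma\rho}\eta\Big(1+\frac{16\eta}\rho\sqrt{\frac{24m}d}\Big)
\le\frac{\Smax(\delta)+5\sigma\rho}\eta\Big(1+\frac{79\eta^2}{t_0}\Big).
\]
Since $t_0\le\eta^2$, the last factor is at most $80\eta^2/t_0$. Using $\rho=(t_0/\eta)\sqrt{m/d}$, $\sigma\le\frac1{16}$ and $\sqrt{m/d}\le\frac1{50}$, we conclude that
\[
\Smax(\delta)\ge\frac{t_0}\eta\Big(\frac1{80}-5\sigma\sqrt{\frac md}\Big)\ge\frac{t_0}{160\,\eta}.\qedhere
\]
\end{proof}

\subsection{The optimal trade-off}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use that $\Gamma_k$ is nondecreasing and that $\Gamma_k(Lq)\le L\,\Gamma_k(q)$ for $L\ge1$.

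\emph{Upper bounds.} Both sensitivities of $\AGG{stable}$ are at most $2$. This suffices for $\delta>1$, so let $\delta\le1$. The first term of \eqref{eq:cert} is at most $\delta\le\Gamma_k(\delta)$. The second term is concave and increasing in $\zeta$. By Theorem~\ref{thm:upper}, we have $\E\zeta\le13t$ for the bound that is uniform in $x'$, and $\E\zeta\le7\delta$ for a fixed pair. Jensen's inequality gives (a).

\emph{Choice of parameters.} We claim that for every $q>0$ there is an admissible pair with
\begin{equation}\label{eq:choice}
\min\{\eta,\ q/\eta\}\ge\Gamma_k(q)/16 .
\end{equation}
Let $n_0=\lfloor\log_2k\rfloor\ge\frac12\log k$ and $\eta_0=\sqrt{28\epsilon/n_0}$. The admissible values of $\eta$ include the interval $[\sqrt{28\epsilon},\frac1{16}]$, which is nonempty because $\epsilon\le10^{-4}$. They also include the numbers $\sqrt{28\epsilon/n}$ for $n\le n_0$, whose consecutive ratios are at most $\sqrt2$. There are three cases.
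\begin{itemize}[leftmargin=12pt,nosep]
\item If $\sqrt q<\eta_0$, take $\eta=\eta_0$. The minimum is $q/\eta_0\ge q\sqrt{\log(k)/(56\epsilon)}$.
\item If $\eta_0\le\sqrt q\le\frac1{16}$, take an admissible $\eta\in[\sqrt{q/2},\sqrt q]$. The minimum is at least $\sqrt{q/2}$.
\item If $\sqrt q>\frac1{16}$, take $\eta=\frac1{16}$. The minimum is $\frac1{16}$.
\end{itemize}
This proves \eqref{eq:choice}. Applying it with $k=2$ shows that a pair with $n=1$ achieves $\Gamma_2(q)/16$.

\emph{Lower bounds.} For (b) we use all admissible pairs, and for (c) only those with $n=1$. Proposition~\ref{prop:avg} and \eqref{eq:choice} with $q=\delta$ give the bounds on $\Savg$. If $m>d/2500$, then $t\le51\delta$, and the bounds on $\Smax$ follow from $\Smax\ge\Savg$. If $m\le d/2500$, then $t\le2t_0$, and they follow from Proposition~\ref{prop:max} and \eqref{eq:choice} with $q=t_0$. Finally, $m\le\epsilon d$ implies $m\le d/2500$, and in that case Proposition~\ref{prop:max} does not require convexity. This proves (d).
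\end{proof}

\end{document}
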